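\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Ep}{\mathbb E}
\newcommand{\thet}{{\boldsymbol\theta}}
\newcommand{\thetao}{{\boldsymbol\theta_0}}
\newcommand{\Xv}{\mathbf X}
\newcommand{\xv}{\mathbf x}
\newcommand{\score}{\dot{\boldsymbol\ell}}
\newcommand{\hess}{\ddot{\boldsymbol\ell}}

\title{A Short Proof of Differentiability in Quadratic Mean for $r$-Largest
Generalized Extreme-Value Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The density of the $r$-largest generalized extreme-value model vanishes outside
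a set that depends on the parameters. Park, Shin and Park (2026) proved that the
model is nevertheless differentiable in quadratic mean, precisely when its shape
parameter satisfies $k_0<1/2$. Their proof, like its predecessors for $r=1$,
splits at $k_0=1/3$ and analyzes the moving boundary separately in each range.
We give one elementary argument for all $r$ and all $k_0<1/2$. The only fact it
uses about the boundary is that the density tends to zero there. We also derive
the information decomposition and the information identity from a single
integration by parts, and find that every order statistic adds a strictly
positive definite term to the information.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The generalized extreme-value (GEV) distribution has an endpoint that varies
with its parameters, so the classical regularity conditions of likelihood theory
do not cover it \citep{Smith1985}. The usual substitute is differentiability in
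quadratic mean (DQM). \citet[Proposition~3.2]{BS2017} showed that the GEV family
has this property exactly when the shape parameter satisfies $k<1/2$, and
\citet[Proposition~4.1]{DF2019} simplified part of their proof.

The $r$GEV model describes the $r$ largest values of a block
\citep{Weissman1978,Smith1986,Tawn1988}; the last of these papers computes its
information matrix. \citet[Theorem~3.1]{PSP2026} recently proved that the
threshold for DQM is $1/2$ for every $r$. They also established an information
decomposition, the information identity and local asymptotic normality.

The three proofs of DQM share one plan. For $k_0<1/3$, the square root of the
density is continuously differentiable across the boundary of the support, and
Lemma~7.6 of \citet{vdV1998} applies. For general $r$, \citet{PSP2026} verify
this smoothness by a zero-extension lemma and by gradient estimates at the upper
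and lower endpoints. For $1/3\le k_0<1/2$ the smoothness fails, and a second
proof is given, in which a strip around the moving endpoint is cut out and its
probability is estimated. \citet{DF2019} keep the split and the strip, and use a
second-order Taylor expansion outside the strip.

This paper removes both boundary analyses. The reason is a fact about functions
of one variable. If a continuous function $\varphi\ge0$ on $[0,1]$ ends higher
than it starts, then it is positive after its last visit to the level
$\varphi(0)$. Its whole increment is therefore produced on an interval on which
it does not vanish. For the square root of a density along a parameter segment,
this means that derivatives are needed only inside the support.

The general framework is due to \citet[Lemmas~A.1--A.3]{Hajek1972}, whose
criterion for DQM asks for absolute continuity of the density in the parameter
and for continuity of the information. Versions for continuously differentiable
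families are given by \citet[Proposition~2.1.1]{BKRW1993} and
\citet[Lemma~7.6]{vdV1998}. \citet[Example~3.3]{PRK2015} invoke H\'ajek's
criterion for the GEV family with nonzero shape, without writing out the check
of absolute continuity. From this line of work we take the idea of bounding the
Hellinger distance by the information along a segment and then using convergence
of norms; it also appears in the second case of \citet{PSP2026}. Our check that
the information is continuous is a shortened form of their Lemma~A.1, and the
necessity argument is that of \citet{BS2017}. What is new for this model is
(i)~a proof of sufficiency that needs only continuity of the density at the
boundary and distinguishes no cases; (ii)~a proof of the information identity
that never moves the parameter, based on the hazard-rate formula of
\citet{EJ1990}; and (iii)~a proof without determinants that each information
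increment is positive definite. Only Corollary~\ref{cor:lan} relies on cited
statistical theorems.

Notation is fixed in Section~\ref{sec:model} and the results are listed in
Section~\ref{sec:results}. The main theorem is proved in
Sections~\ref{sec:criterion} and~\ref{sec:proof-dqm}; the rest of
Section~\ref{sec:proofs} treats the companion results.
Section~\ref{sec:discussion} compares the proofs with the earlier ones.

\section{The $r$GEV model on the arrival scale}
\label{sec:model}

Fix $r\ge1$. For $\thet=(\mu,\sigma,k)$ with $\sigma>0$, let
$w_\thet(x)=1-k(x-\mu)/\sigma$. Where $w_\thet(x)>0$, define
\[
T_\thet(x)=\exp\Bigl\{-\int_0^{(x-\mu)/\sigma}\frac{dy}{1-ky}\Bigr\},
\qquad
\lambda_\thet(x)=-\partial_xT_\thet(x)=\frac{T_\thet(x)^{1-k}}{\sigma}.
\]
Thus $T_\thet^{\,k}=w_\thet$, and both functions are smooth in $(x,\thet)$, also
at $k=0$. The map $T_\thet$ is a decreasing bijection from the interval
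$\{w_\thet>0\}$ onto $(0,\infty)$. The $r$GEV law $P_\thet$ of
$\Xv=(X^{(1)},\ldots,X^{(r)})$ has density
\begin{equation}
p_\thet(\xv)=e^{-T_\thet(x_r)}\prod_{j=1}^r\lambda_\thet(x_j)
\label{eq:density}
\end{equation}
if $x_1>\cdots>x_r$ and all $w_\thet(x_j)>0$, and $p_\thet(\xv)=0$ otherwise. On
the support $\{p_\thet>0\}$, let $\score_\thet$ and $\hess_\thet$ be the gradient
and Hessian of $\log p_\thet$ in $\thet$; off the support, set them to zero. Put
$I_r(\thet)=\Ep_\thet\score_\thet\score_\thet^\top$.

\begin{remark}[Sign of the shape parameter]
We keep the parametrization of \citet{PSP2026}. The extreme-value index is
$\gamma=-k$.
\end{remark}

The substitution $t_j=T_\thet(x_j)$ turns \eqref{eq:density} into the density
$e^{-t_r}$ on $0<t_1<\cdots<t_r$. Hence, with $T_j=T_\thet(X^{(j)})$ and $T_0=0$,
\begin{equation}
T_1-T_0,\ \ldots,\ T_r-T_{r-1}\quad\text{are independent }
\operatorname{Exp}(1)\text{ variables under every }P_\thet .
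\label{eq:arrival}
\end{equation}
In particular $T_j\sim\operatorname{Gamma}(j,1)$.

Parameter derivatives are always taken at fixed $x$, and are then written as
functions of $t=T_\thet(x)$ or of $L=\log t$. Implicit differentiation of
$x=\mu-\sigma\int_0^Le^{ky}\,dy$, followed by the substitution $y=(1-u)L$, gives
\begin{equation}
D_\thet(t):=\nabla_\thet\log T_\thet(x)
=\Bigl(\frac{e^{-kL}}\sigma,\ \ -\frac L\sigma\int_0^1e^{-ukL}\,du,\ \
-L^2\int_0^1(1-u)e^{-ukL}\,du\Bigr)^{\!\top}.
\label{eq:D}
\end{equation}
Write $g_\thet(t)=\nabla_\thet\log\lambda_\thet(x)$ and
$G_\thet(t)=\nabla_\thet T_\thet(x)$. Then
\begin{equation}
g_\thet(t)=(1-k)D_\thet(t)-(0,\sigma^{-1},L)^\top,\qquad
G_\thet(t)=tD_\thet(t),
\label{eq:gG}
\end{equation}
and the score is
\begin{equation}
\score_\thet(\Xv)=\sum_{j=1}^rg_\thet(T_j)-G_\thet(T_r).
\label{eq:score}
\end{equation}

\section{Main results}
\label{sec:results}

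Put $s_\thet=\sqrt{p_\thet}$, and let $\|\cdot\|_2$ be the norm of $L^2(\R^r)$.
The model is called DQM at $\thetao=(\mu_0,\sigma_0,k_0)$, with measurable score
$\bm\eta$, if
\begin{equation}
\bigl\|s_{\thetao+\bm h}-s_\thetao-\tfrac12\bm h^\top\bm\eta\,s_\thetao\bigr\|_2^2
=o(\|\bm h\|^2)\qquad(\bm h\to\bm0).
\label{eq:dqm}
\end{equation}
The following statements are those of \citet[Section~3]{PSP2026}, except that
Proposition~\ref{prop:info} is sharper than their version.

\begin{theorem}[Differentiability in quadratic mean]
\label{thm:dqm}
Let $r\ge1$. If $k_0<1/2$, the $r$GEV model is DQM at $\thetao$ with score
$\score_\thetao$. If $k_0\ge1/2$, it is not DQM at $\thetao$.
\end{theorem}

Let $\bm c_1$ be the score at $\thetao$ of the law of $X^{(1)}$, and for $j\ge2$
let $\bm c_j$ be that of the conditional law of $X^{(j)}$ given $X^{(j-1)}$.

\begin{proposition}[Sequential decomposition]
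\label{prop:info}
If $k_0<1/2$, then $I_r(\thetao)=J_1+\cdots+J_r$, where every matrix
\[
J_j:=\Ep_\thetao\bm c_j\bm c_j^\top
=\int_0^\infty g_\thetao(t)g_\thetao(t)^\top\,\frac{t^{j-1}e^{-t}}{(j-1)!}\,dt
\]
is finite and positive definite.
\end{proposition}

\begin{theorem}[Information identity]
\label{thm:identity}
If $k_0<1/2$, then $\hess_\thetao$ is $P_\thetao$-integrable and has mean
$-I_r(\thetao)$.
\end{theorem}

\begin{corollary}[Local asymptotic normality and risk bound]
\label{cor:lan}
Suppose that $k_0<1/2$ and that $\Xv_1,\ldots,\Xv_n$ are independent
observations from the model. Put
$\bm\Delta_n=n^{-1/2}\sum_i\score_\thetao(\Xv_i)$.
\begin{enumerate}[label=(\roman*)]
\item Under $\thetao$ we have $\bm\Delta_n\rightsquigarrow N\{0,I_r(\thetao)\}$
and, whenever $\bm h_n\to\bm h$,
\[
\log\prod_{i=1}^n\frac{p_{\thetao+\bm h_n/\sqrt n}}{p_\thetao}(\Xv_i)
=\bm h^\top\bm\Delta_n-\tfrac12\bm h^\top I_r(\thetao)\bm h+o_p(1).
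\]
The two sequences of product laws are mutually contiguous.
\item If $\psi$ is a vector-valued function with derivative $\dot\psi$ at
$\thetao$, and $W\ge0$ is a bowl-shaped loss, then all estimators
$\widehat\psi_n$ satisfy
\[
\sup_{F\subset\R^3\text{ finite}}\ \liminf_{n\to\infty}\ \max_{\bm h\in F}\,
\Ep_{\thetao+\bm h/\sqrt n}
W\bigl[\sqrt n\{\widehat\psi_n-\psi(\thetao+\bm h/\sqrt n)\}\bigr]\ge\Ep W(\bm Z),
\]
where $\bm Z\sim N\{0,\dot\psi I_r(\thetao)^{-1}\dot\psi^\top\}$.
\end{enumerate}
\end{corollary}

\section{Proofs}
\label{sec:proofs}

\subsection{A criterion for continuous densities}
\label{sec:criterion}

The lemma holds for any family of densities on $\R^r$ that is jointly measurable
in $(\thet,\xv)$, with $s_\thet$, $\score_\thet$ and $I_r$ defined as above.

\begin{lemma}[Continuity across the boundary suffices]
\label{lem:criterion}
Let $V$ be an open ball centered at $\thetao$. Assume that
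\begin{enumerate}[label=(\alph*)]
\item for each $\xv$, the function $\thet\mapsto p_\thet(\xv)$ is continuous on
$V$, and continuously differentiable where it is positive;
\item $I_r$ is finite and continuous on $V$.
\end{enumerate}
Then the family is DQM at $\thetao$ with score $\score_\thetao$.
\end{lemma}

\begin{proof}
Put $\dot s_\thet=\frac12\score_\thet s_\thet$. This is the gradient of $s_\thet$
where $p_\thet>0$, and it is zero elsewhere. Fix $\xv$ and $\thetao+\bm h\in V$,
and let $\varphi(u)=s_{\thetao+u\bm h}(\xv)$. We claim that
\begin{equation}
|\varphi(1)-\varphi(0)|\le\int_0^1|\bm h^\top\dot s_{\thetao+u\bm h}(\xv)|\,du .
\label{eq:last-visit}
\end{equation}
If $\varphi(1)>\varphi(0)$, let $u_*$ be the last point of $[0,1]$ at which
$\varphi=\varphi(0)$. On $(u_*,1]$ we have $\varphi>\varphi(0)\ge0$, so $\varphi$
is continuously differentiable there, and
$\varphi(1)-\varphi(0)=\lim_{y\downarrow u_*}\int_y^1\varphi'(u)\,du$. This gives
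\eqref{eq:last-visit}. If $\varphi(1)<\varphi(0)$, reverse the segment.

Square \eqref{eq:last-visit} and integrate over $\xv$. By the Cauchy--Schwarz
inequality and Tonelli's theorem,
\begin{equation}
\|s_{\thetao+\bm h}-s_\thetao\|_2^2
\le\frac14\int_0^1\bm h^\top I_r(\thetao+u\bm h)\bm h\,du .
\label{eq:hellinger}
\end{equation}

The unit sphere is compact and $\dot s_\thetao$ is square integrable. It is
therefore enough to show, for $\varepsilon_n\downarrow0$ and unit vectors
$\bm v_n\to\bm v$, that
\[
f_n:=\frac{s_{\thetao+\varepsilon_n\bm v_n}-s_\thetao}{\varepsilon_n}
\ \longrightarrow\ f:=\bm v^\top\dot s_\thetao\qquad\text{in }L^2 .
\]
By \eqref{eq:hellinger} and (b),
$\limsup\|f_n\|_2^2\le\frac14\bm v^\top I_r(\thetao)\bm v=\|f\|_2^2$. By (a),
$f_n\to f$ pointwise on $\{p_\thetao>0\}$. As $f$ vanishes off this set, Fatou's
lemma gives $\liminf\|f_n+f\|_2^2\ge4\|f\|_2^2$. Hence
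\[
\|f_n-f\|_2^2=2\|f_n\|_2^2+2\|f\|_2^2-\|f_n+f\|_2^2\longrightarrow0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dqm}}
\label{sec:proof-dqm}

\emph{Necessity.} Suppose that $k_0\ge1/2$, and take $\bm h=(\varepsilon,0,0)$
with $\varepsilon\downarrow0$. The function $s_\thetao$ vanishes when
$x_1\ge\omega_0:=\mu_0+\sigma_0/k_0$. For any $\bm\eta$, the left side of
\eqref{eq:dqm} is therefore at least
\[
P_{\thetao+\bm h}\{X^{(1)}\ge\omega_0\}
=1-\exp\{-T_{\thetao+\bm h}(\omega_0)\}
\sim(k_0\varepsilon/\sigma_0)^{1/k_0}.
\]
Since $1/k_0\le2$, this is not $o(\varepsilon^2)$.

\medskip\noindent
\emph{Sufficiency.} Suppose that $k_0<1/2$. Choose $a\in(0,1/2)$ and $b>0$ with
$-b<k_0<a$, and an open ball $V$ centered at $\thetao$ whose closure lies in
$\{\sigma>0,\ -b<k<a\}$. We check the two conditions of
Lemma~\ref{lem:criterion}. Constants $C$ depend only on $V$, $a$, $b$ and $r$.

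(a) Fix $x_1>\cdots>x_r$; at other points the density is zero for all $\thet$.
The set of $\thet$ with $p_\thet(\xv)>0$ is open, and $p_\thet(\xv)$ is smooth on
it. It remains to show that $p_{\thet_n}(\xv)\to0$ if $\thet_n\to\thet^*$ in $V$
and $p_{\thet_n}(\xv)>0=p_{\thet^*}(\xv)$. In this situation
$w_{\thet_n}(x_j)\to0$ for some $j$. Because $\log w_\thet=k\log T_\thet$ and $k$
is bounded, it follows that $|\log T_{\thet_n}(x_j)|\to\infty$. Now $t_r$ is the
largest of the numbers $t_i=T_\thet(x_i)$, so $e^{-t_r}\le\prod_ie^{-t_i/r}$, and
\eqref{eq:density} gives
\[
p_\thet(\xv)\le C\prod_{i=1}^r\bigl(t_i^{1-a}+t_i^{1+b}\bigr)e^{-t_i/r}.
\]
Each factor is bounded and tends to zero as $|\log t_i|\to\infty$. Thus
$p_{\thet_n}(\xv)\to0$.

(b) Let $m(t)=t^{-a}+t^b\ge1$. For $\thet\in V$ and $0\le u\le1$, the number $uk$
stays in a compact subset of $(-b,a)$. Hence
\begin{equation}
(1+|L|)^3e^{-ukL}\le Cm(t)\qquad(t>0,\ L=\log t),
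\label{eq:envelope}
\end{equation}
and \eqref{eq:D} and \eqref{eq:gG} yield
\begin{equation}
\|D_\thet(t)\|+\|g_\thet(t)\|\le Cm(t),\qquad\|G_\thet(t)\|\le Ct\,m(t).
\label{eq:bounds}
\end{equation}
For fixed $(T_1,\ldots,T_r)$, the right side of \eqref{eq:score} is continuous in
$\thet$, and on $V$ its norm is at most $C\sum_j(1+T_j)m(T_j)$. This bound is
square integrable, since $T_j\sim\operatorname{Gamma}(j,1)$ and $2a<1$. The law
of $(T_1,\ldots,T_r)$ is the same for all $\thet$, so $I_r$ is finite and, by
dominated convergence, continuous on $V$. This proves the theorem. \qed

\subsection{The sequential decomposition}
\label{sec:proof-info}

From here on all functions are evaluated at $\thetao$, with $k_0<1/2$, and the
subscript is dropped. Let $\tau\ge0$ and $U-\tau\sim\operatorname{Exp}(1)$.
Suppose that $\Phi$ is continuous on $[\tau,\infty)$ and continuously
differentiable on $(\tau,\infty)$, and that $\Ep\|\Phi'(U)\|<\infty$. By Fubini's
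theorem,
\begin{equation}
\Ep\{\Phi(U)-\Phi(\tau)\}=\int_\tau^\infty\Phi'(t)\,P(U>t)\,dt=\Ep\Phi'(U).
\label{eq:parts}
\end{equation}
By \eqref{eq:arrival}, this applies with $U=T_j$ and $\tau=T_{j-1}$,
conditionally on $T_0,\ldots,T_{j-1}$.

Since $d/dt=-\lambda^{-1}\partial_x$, we have
$G'=\nabla_\thet\lambda/\lambda=g$. By \eqref{eq:bounds}, $G$ extends
continuously to $G(0)=0$. The conditional density of $X^{(j)}$ is
$\lambda(x_j)\exp\{-T(x_j)+T(x_{j-1})\}$ for $x_j<x_{j-1}$, where the term
$T(x_{j-1})$ and the restriction are absent if $j=1$. Therefore
\[
\bm c_j=g(U)-R(U),\qquad R(t):=G(t)-G(\tau),
\]
and $\score=\sum_j\bm c_j$. We use \eqref{eq:parts} twice; integrability follows
from \eqref{eq:bounds} both times. The choice $\Phi=R$ shows that $\bm c_j$ has
conditional mean zero, as in \citet{PSP2026}. So the $\bm c_j$ are uncorrelated
and $I_r=\sum_jJ_j$. For $\Phi=RR^\top$ we have $\Phi(\tau)=0$ and
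\[
\bm c_j\bm c_j^\top=g(U)g(U)^\top-\Phi'(U)+\Phi(U).
\]
Hence $J_j=\Ep\,g(T_j)g(T_j)^\top$, which is the stated integral. This is the
formula of \citet{EJ1990} for the conditional law of $-X^{(j)}$.

Finally, let $\bm v^\top J_j\bm v=0$. Then $\bm v^\top g=0$ on $(0,\infty)$.
Integrating from zero gives $\bm v^\top G=0$, and so $\bm v^\top D=0$. By
\eqref{eq:D}, the components of $D$ are asymptotic to $1/\sigma$, $-L/\sigma$ and
$-L^2/2$ as $L\to0$. They are thus linearly independent, and $\bm v=\bm0$. This
proves Proposition~\ref{prop:info}. \qed

\subsection{Proof of Theorem~\ref{thm:identity}}
\label{sec:proof-identity}

Let $H(t)=\nabla_\thet^2\log\lambda_\thet(x)$ and
$K(t)=\nabla_\thet^2T_\thet(x)$, so that $\hess=\sum_jH(T_j)-K(T_r)$. Regard
\eqref{eq:D} as a function of $(\thet,L)$. Its first partial derivatives are
bounded by $Cm$, by \eqref{eq:envelope}. The chain rule shows that
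$\nabla_\thet^2\log T=\partial_\thet D+(\partial_LD)D^\top$ has norm at most
$Cm^2$. Since $\log\lambda=(1-k)\log T-\log\sigma$ and
$K=t(DD^\top+\nabla_\thet^2\log T)$, we get
\[
\|H(t)\|\le Cm(t)^2,\qquad\|K(t)\|\le Ct\,m(t)^2 .
\]
As $2a<1$, the Hessian $\hess$ is integrable and $K$ extends continuously to
$K(0)=0$. Moreover $K'=\nabla_\thet^2\lambda/\lambda=H+gg^\top$. Apply
\eqref{eq:parts} with $\Phi=K$ and sum over $j$:
\[
\Ep K(T_r)=\sum_{j=1}^r\Ep\{K(T_j)-K(T_{j-1})\}
=\sum_{j=1}^r\{\Ep H(T_j)+J_j\}.
\]
Thus $\Ep\hess=-\sum_jJ_j=-I_r$. \qed

\subsection{Proof of Corollary~\ref{cor:lan}}

This deduction is standard and is the one made by \citet{PSP2026}. In any model
with an open parameter set that is DQM at $\thetao$, the score has mean zero and
finite covariance, and the expansion in~(i) holds
\citep[Theorem~7.2]{vdV1998}. The central limit theorem gives the limit of
$\bm\Delta_n$. The log-likelihood ratio thus has a limit of the form
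$N(-\kappa/2,\kappa)$, which implies mutual contiguity
\citep[Example~6.5]{vdV1998}. The inequality in~(ii) holds in any model that is
DQM at $\thetao$ with nonsingular information \citep[Theorem~8.11]{vdV1998}.
Theorem~\ref{thm:dqm} and Proposition~\ref{prop:info} supply these hypotheses.
\qed

\section{Discussion}
\label{sec:discussion}

The sufficiency proof of \citet{PSP2026} has five ingredients: continuity of the
information (their Lemma~A.1), the zero-extension lemma (Lemma~5.1), smoothness
of the root density (Lemma~A.2), van der Vaart's criterion, and a separate
argument for $1/3\le k_0<1/2$. The proof above keeps the first ingredient and
the norm comparison from the last. The other three and the moving strip are
replaced by \eqref{eq:last-visit} and the product bound in step~(a). In
particular, we do not count the crossings of a segment with the boundary,
identify the coordinate that reaches it, distinguish the two signs of $k$, or
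show that the boundary is a null set. The value $1/3$ plays no role. Step~(a)
needs only $a<1$, and the threshold $1/2$ enters once, through
$\int_0^1t^{-2a}\,dt<\infty$.

One could also avoid the case split by quoting the criterion of
\citet{Hajek1972} or of \citet{BKRW1993}. One would then have to prove that the
density is absolutely continuous, or continuously differentiable, across the
boundary, and to rely on the proof of the criterion as well.
Lemma~\ref{lem:criterion} asks only for continuity there, and its whole proof is
the one given in Section~\ref{sec:criterion}.

For the companion results, \eqref{eq:parts} takes the place of the two lemmas on
$L^1$ continuity and on absolute continuity across endpoints (Lemmas~5.2 and~5.3
of \citealp{PSP2026}). The orders of vanishing of $D$ at $L=0$ take the place of
the determinant calculation in their Lemma~A.3, in which $k_0=-1$ is an
exceptional case.

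\section{Conclusion}
\label{sec:conclusion}

Differentiability in quadratic mean of the $r$GEV model follows from two
continuity statements: the density is continuous in the parameter for $k<1$, and
the information is finite and continuous for $k<1/2$. Both are checked in the
same way for every $r$, so the argument also shortens the proof for block maxima.

\end{document}
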